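# Hiding the Boundary in Every Norm: Nearly Optimal Removal Resistance for Well-Spread Lipschitz Generators, from LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable defenses for latent-based watermarks measure distortion by the Euclidean distance, or the angle, between starting points. An attacker, however, is judged by the object it publishes, in a distance that need not be Euclidean. We give a defense for any efficiently computable norm on the output. It applies to every Lipschitz generator in dimension $d$ for which the mean distance $M$ between independent outputs is at least $d^{\Omega(1)}$ times the Lipschitz constant. The scheme is stateless and runs in polynomial time. Its detector evaluates the generator, and so must know the prompt, but never inverts it.

Assuming hardness of learning parity with noise (LPN), the watermark is undetectable, and no efficient attacker with adaptive access to the sampler and the detector can remove it within a radius $\Omega(M/t)$. Here $t=O(\log d)$ under the subexponential LPN assumption already used for pseudorandom codes. Under a less studied high-noise version of LPN, $t$ may grow arbitrarily slowly. Distortion $(1+o(1))M$ removes every undetectable watermark with negligible false alarm. When distortion is measured on the starting point, we also drop the condition on $M$ and show that Gaussian small-ball probabilities determine the best radius up to the same factor.

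## 1 Introduction

A latent-based watermark replaces the Gaussian starting point of a generator by a keyed sample. If that sample is built from a pseudorandom code [1, 2], the outputs cannot be told apart from ordinary ones. Lee, Fang, Wang and Chang [3] showed that such a watermark can still be cheap to remove, because an object reveals where the nearest part of the detection boundary lies. They proposed a secret rotation to hide the boundary. Lee and Chang later recovered the rotation through detector queries [4], and gave a scheme that withstands adaptive queries [5].

These guarantees concern the Euclidean geometry of the latent space, which leaves two gaps. First, a small change to an image can cause a large change to its inverted starting point. A guarantee in the pixel domain is left as future work in [5]. Second, acceptable edits rarely form a Euclidean ball. They may include sparse overwrites, changes to high frequencies and combinations of these. Any bounded symmetric convex set of edits with nonempty interior defines a norm. A secret rotation makes all directions equally effective for the attacker, so in a general norm the attacker simply uses the cheapest ones.

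We therefore ask whether removal can be made almost as costly as replacing the object by an unrelated one, in a given norm on the output. We show that it can, for every norm, provided that the generator is Lipschitz and its outputs are well spread (Condition 1).

The construction has three parts.

- **Features.** The sampler and the detector map an object to Euclidean features, using proximal maps of the norm at two different scales. A perturbation of size $O(M/t)$ leaves these features with correlation $d^{-O(1/t)}$.
- **Steering.** The sampler builds its starting point in small steps, so that a secret projection of the features follows a codeword. A uniform codeword gives an exactly Gaussian starting point, which hides the projection.
- **Decoding.** A pseudorandom code recovers a short seed from this vanishing correlation. The detector regenerates the object from the seed and compares it with its input.

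### Contributions

1. For generators meeting Condition 1, and under the assumption LPN$[t]$ of Section 2.2, we construct a stateless watermark with removal radius $\Omega(M/t)$ in the given output norm (Theorem 1). Under adaptive queries, it is indistinguishable from a provider who stores unwatermarked outputs and answers by lookup. The radius is optimal up to a factor $O(t)$.
2. For the latent attack model of [3], we treat every norm that is within a polynomial factor of the Euclidean one (Theorem 2). Let the ball of radius $R$ have Gaussian measure $\alpha=\exp(-d^\delta)$, where $0<\delta<1$. Under LPN$[t]$, radius $\Omega(R/t)$ is attainable with false alarm $\sqrt\alpha$. Distortion $2R$ efficiently removes every undetectable watermark with false alarm $\alpha^7$.

The results are asymptotic. We do not claim that the scheme is practical or that deployed diffusion models meet Condition 1.

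## 2 Background and Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\Gamma$ for the standard Gaussian measure on $\mathbb R^d$. The letters $g,g'$ denote independent samples of $\Gamma$. For matrices, $|\cdot|_{op}$ and $|\cdot|_F$ are the operator and Frobenius norms. The symbol $\circ$ is the coordinatewise product.

Adversaries are non-uniform and run in probabilistic polynomial time (ppt). An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. Inequalities are meant for sufficiently large $d$.

### 2.1 Generator and Norm

We fix the condition, or prompt, and view the whole generation pipeline as a polynomial-time map ${\tt L}:\mathbb R^d\to\mathbb R^d$. Padding makes the input and output dimensions equal. An unwatermarked object is $X={\tt L}(g)$.

Distortion is measured in a polynomial-time computable norm $\|\cdot\|$ satisfying
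$$\|x\|\le |x|\le \Delta\|x\|,\qquad \Delta=d^{O(1)}. \tag{1}$$
By John's theorem, every norm satisfies (1) in suitable coordinates on the output space. We scale the output so that the Lipschitz constant of ${\tt L}$ is at most one.

**Condition 1 (well-spread Lipschitz generator).** We have $\|{\tt L}(x)-{\tt L}(x')\|\le|x-x'|$ for all $x,x'$. Moreover, for a constant $\gamma>0$,
$$M:=\mathbb E\|{\tt L}(g)-{\tt L}(g')\|\ \ge\ d^{\gamma}.$$

After scaling, the identity map meets Condition 1 for each fixed $\ell_p$ with $p<\infty$, and for the spectral norm on square matrices. In general ${\tt L}$ may be nonlinear and many-to-one, and we use it only as a black box.

### 2.2 Learning Parity with Noise

Let $\lambda$ be a security parameter. Let $t=t(\lambda)\le\log_2\lambda$ be an efficiently computable integer that tends to infinity. Put
$$k=\lceil t\log_2\lambda\rceil,\qquad \rho=\lambda^{-1/t}.$$
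For $A\in\mathbb F_2^{n\times k}$ with rows $a_j$ and for $u\in\mathbb F_2^k$, let $\chi_u=((-1)^{\langle a_j,u\rangle})_{j\le n}$.

**Assumption LPN$[t]$.** Let $n$ be any polynomial in $\lambda$. Let $A$ and $u$ be uniform, and let $e\in\{\pm1\}^n$ have independent entries of mean $\rho$. Then $(A,\chi_u\circ e)$ is indistinguishable from uniform in time $\mathrm{poly}(\lambda)$.

Section 6.1 discusses the choice of $t$. For large $n$ the two distributions are statistically far apart, so the assumption implies one-way functions [6], and hence pseudorandom functions (PRFs).

### 2.3 Standard Tools

We use the following facts; see [7, 8, 9] for (F1)–(F4).

**(F1) Gaussian isoperimetry.** Let $\Psi$ be the normal distribution function. If $\Gamma(E)=\Psi(a)$, then $\Gamma(E+x\mathbb B)\ge\Psi(a+x)$. For a 1-Lipschitz function, each one-sided deviation by $x$ from the mean has probability at most $e^{-x^2/2}$. If $|h(y)-h(y')|\le C|y-y'|^{1/2}$ for all $y,y'$, then isoperimetry gives
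$$\mathbb P\big[|h(g)-\mathrm{median}(h)|>C\sqrt x\,\big]\le e^{-x^2/2},$$
and therefore $\mathrm{Var}\,h(g)\le 1.5\,C^2$.

**(F2) Shifted convex sets.** If $K$ is symmetric and convex, then $e^{-|z|^2/2}\Gamma(K)\le\Gamma(z+K)\le\Gamma(K)$.

**(F3) Martingale tails.** For a continuous real martingale $Y$ started at zero, $\mathbb P[\sup_{s\le1}|Y_s|\ge x,\ \langle Y\rangle_1\le v]\le2e^{-x^2/(2v)}$.

**(F4) Hanson–Wright.** For $x\ge1$, $\mathbb P[|g^\top Qg-\operatorname{tr}Q|>x|Q|_F]\le 2e^{-\Omega(x)}$.

**(F5) Goldreich–Levin [10].** There is an algorithm running in time $\mathrm{poly}(k,1/\varepsilon,\lambda)$ that makes nonadaptive queries $v_1,\dots,v_q\in\mathbb F_2^k$ and outputs a list. Suppose that, given the queries, the answers are independent signs, and the answer to $v$ has mean $h(v)$. If $\mathbb E_v[h(v)(-1)^{\langle v,u\rangle}]\ge\varepsilon$ for uniform $v$, then the list contains $u$ with probability at least $1-2^{-\lambda}$.

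## 3 Formulation

### 3.1 Watermarking

A scheme has three polynomial-time algorithms.

1. *Setup* outputs a secret key $sk$.
2. *Sampling.* The probabilistic algorithm $smp(sk)$ outputs a starting point. The published object is ${\tt L}(smp(sk))$.
3. *Detection.* The deterministic algorithm $det(sk,y)\in\{0,1\}$ takes an object $y$ in the output space.

No state is kept between calls. The *false alarm* is the maximum over keys of $\mathbb P[det(sk,{\tt L}(g))=1]$. Taking ${\tt L}$ to be the identity gives the latent model of [3].

### 3.2 Threat Setting

A scheme is *undetectable* if no ppt adversary can distinguish polynomially many published objects from independent copies of $X$. A removal attacker receives a published object $x$. It succeeds with distortion $r$ if it outputs $y$ with $\|y-x\|\le r$ and $det(sk,y)=0$.

For the defense we use the ideal security notion of [11, 5]. Fix an efficiently decidable set $K\subseteq\mathbb R^d$ of perturbations, and consider two pairs of oracles.

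- **Real.** A sampling query returns ${\tt L}(smp(sk))$. A detection query $y$ returns $det(sk,y)$.
- **Ideal.** A sampling query returns a fresh copy of $X$ and stores it. A detection query $y$ returns 1 exactly when $y-x\in K$ for some stored $x$.

The scheme is *ideal for $K$* if no adaptive ppt adversary distinguishes the two pairs. Such a scheme is undetectable. Except with negligible probability, an adversary holding both real oracles can neither remove the watermark by a perturbation in $K$, nor get an object accepted that lies outside $x+K$ for all published $x$. This covers the known boundary attack raised in [3].

**Remark.** As in [3], we describe algorithms in real arithmetic and regard a Gaussian sampler as a function of its random tape. On a Turing machine, both the watermarked and the unwatermarked starting points are rounded to a fixed exponentially fine grid. Internal computations, including convex programs, use polynomially many more bits. The covariance matrices used by our sampler have eigenvalues at least $1/4$, and the estimates below tolerate exponentially small errors.

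## 4 Baseline Attacks

### 4.1 A Euclidean Boundary Is Not Enough

Let ${\tt L}$ be the identity, let $x_{\mathrm{top}}$ denote the first $\lfloor\sqrt d\rfloor$ coordinates of $x$, and put $\|x\|=\max(|x_{\mathrm{top}}|,|x|/d)$. Then $M=\Theta(d^{1/4})$.

An attacker can resample all the other coordinates. This preserves the Gaussian distribution, so it is stealthy in the sense of [3], and it costs only $O(d^{-1/2})$. The result is almost orthogonal to the original, and a secret rotation does not change that angle. A detector that accepts only within a fixed acute angle of an issued starting point, such as that of [5], rejects it. In this norm its radius is polynomially smaller than $M$.

### 4.2 Regeneration

**Proposition 1.** Under Condition 1, every undetectable scheme with negligible false alarm can be removed w.o.p. with distortion $(1+o(1))M$.

*Proof.* Output a fresh object ${\tt L}(g')$. The detector rejects it w.o.p. By (F1), $\|{\tt L}(g)-{\tt L}(g')\|\le M+\sqrt M$ w.o.p. This event is efficiently testable, so it also holds w.o.p. when ${\tt L}(g)$ is replaced by a published object. ∎

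### 4.3 Conditioned Whitenoise

In the latent model, an attacker can instead condition a fresh Gaussian on being close to its target.

**Proposition 2.** Let ${\tt L}$ be the identity and let the norm satisfy (1). Let $\alpha=\exp(-d^\delta)$ for a constant $0<\delta<1$, and define $R$ by $\mathbb P[\|g\|\le R]=\alpha$. A ppt attacker removes every undetectable scheme with false alarm at most $\alpha^7$, with distortion $2R$ and probability $1-o(1)$.

*Proof.* Let $K$ be the ball of radius $R$. Given $x$, the attacker samples $y$ from $\Gamma$ conditioned on $x+2K$. This takes polynomial time, up to total variation error $o(1)$ [12].

Since $\Psi^{-1}(\alpha)\ge-\sqrt{2d^\delta}$, (F1) shows that a Gaussian vector lies in $K+3d^{\delta/2}\mathbb B$ w.o.p. Membership can be tested by convex programming, so the same holds for a watermarked $x$. Then $x+2K\supseteq z+K$ for some $z$ with $|z|^2\le9d^\delta$. By (F2), $\Gamma(x+2K)\ge\alpha^{5.5}$. The detector therefore accepts an exact conditional sample with probability at most $\alpha^7/\alpha^{5.5}$. ∎

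## 5 Defense: Hiding the Boundary in Any Norm

Throughout this section we assume (1) and Condition 1.

Let $q$ be the number of queries in (F5) for $\varepsilon=\lambda^{-7}$. Fix an absolute integer constant $C_1\ge24$ such that $n=\lambda^{C_1}$ satisfies $(q+2)t\le\sqrt n$. Then choose $\lambda=\lfloor d^{\gamma/(4C_1+10)}\rfloor$. Thus $\lambda$ and $d$ are polynomially related, and
$$M\ge n^4\lambda^{10},\qquad \lambda^{-1/2}\le\rho\le1/2 .$$

### 5.1 Features at Two Scales

For $\mu>0$, consider the Moreau envelope of the norm,
$$\varphi_\mu(x)=\min_z\ \Big(\|x-z\|+\frac\mu2|z|^2\Big).$$
Let $z_\mu(x)$ be the minimizer, and define the feature map $f_\mu(x)=\sqrt\mu\,z_\mu(x)$.

We recall the standard properties [13]. The function $\varphi_\mu$ is convex and is 1-Lipschitz for $\|\cdot\|$. Its gradient is $\mu z_\mu$, and $z_\mu$ is 1-Lipschitz for $|\cdot|$. The optimality condition says that
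$$\langle\mu z_\mu(x),w\rangle\le\|w\|\ \text{ for all }w,\quad\text{with equality at }w=x-z_\mu(x). \tag{2}$$
From (1) we also get
$$\|x\|-\frac1{2\mu}\ \le\ \varphi_\mu(x)\ \le\ \min\Big(\|x\|,\ \frac\mu2\Delta^2\|x\|^2\Big). \tag{3}$$

**Lemma 1.** For all $0<\mu\le\nu$ and all $x,y$,
$$2\sqrt{\nu/\mu}\,\langle f_\nu(y),f_\mu(x)\rangle\ \ge\ |f_\nu(y)|^2+|f_\mu(x)|^2+2\big(\varphi_\nu(x)-\varphi_\mu(x)\big)-4\|x-y\| .$$

*Proof.* Put $p=\nu z_\nu(y)$. By (2),
$$\langle p,y\rangle=\varphi_\nu(y)+\tfrac12|f_\nu(y)|^2,\qquad \langle p,y-x\rangle\le\|x-y\|,$$
$$\langle p,x-z_\mu(x)\rangle\le\|x-z_\mu(x)\|=\varphi_\mu(x)-\tfrac12|f_\mu(x)|^2 .$$
Subtract the two inequalities from the equality. The left side becomes $\langle p,z_\mu(x)\rangle=\sqrt{\nu/\mu}\,\langle f_\nu(y),f_\mu(x)\rangle$. To finish, use $\varphi_\nu(y)\ge\varphi_\nu(x)-\|x-y\|$. ∎

Thus a gap between the two envelopes pays for the attacker's distortion. We next find two scales with a large gap. Put $\mu_j=\rho^{-2j}/(2d\Delta^2)$, and let $S$ be the least integer with $\mu_S\ge1$. Then $S=O(t)$. Our removal radius is
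$$r=\frac{M}{10S}.$$

**Lemma 2.** In polynomial time one can compute a center $o$, a scale $\mu\le1$ and a number $\sigma$ for which the following hold w.o.p. Write $\nu=\mu/\rho^2$ and $F(x)=f_\mu({\tt L}(x)-o)$.

(a) $|F(x)-F(x')|\le\min(\Delta|x-x'|,\ 2|x-x'|^{1/2})$ for all $x,x'$, and $|\mathbb EF(g)|\le\sqrt2$.

(b) $\sigma\ge n^2\lambda^4$. Moreover $\big||F(g)|-\sigma\big|\le\lambda$ w.o.p., and $\mathbb E(|F(g)|-\sigma-\lambda)_+$ is negligible.

(c) W.o.p. over $g$, every $y$ with $\|y-{\tt L}(g)\|\le r$ satisfies
$$\langle f_\nu(y-o),F(g)\rangle>\rho\,|f_\nu(y-o)|\,|F(g)| .$$

*Proof.* Let $\Phi(\mu)=\min_o\mathbb E\varphi_\mu(X-o)$. Taking $o={\tt L}(0)$ in (3) gives $\Phi(\mu_0)\le1/4$. The triangle inequality gives $\mathbb E\|X-o\|\ge M/2$ for every $o$, so $\Phi(\mu_S)\ge M/2-1/2$. Hence $\Phi(\mu_{j+1})-\Phi(\mu_j)\ge5r-1$ for some $j<S$.

For each $j<S$, compute $o_j$ with $\mathbb E\varphi_{\mu_j}(X-o_j)\le\Phi(\mu_j)+1$. The objective is convex, and its stochastic gradients have Euclidean length at most one. By (3), its minimizers lie within polynomial distance of ${\tt L}(0)$. So projected stochastic gradient descent succeeds w.o.p. in polynomial time [14].

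Define
$$\psi_j(g)=\varphi_{\mu_{j+1}}({\tt L}(g)-o_j)-\varphi_{\mu_j}({\tt L}(g)-o_j).$$
This function is 2-Lipschitz, and its mean is at least $\Phi(\mu_{j+1})-\Phi(\mu_j)-1$. Estimate every mean to within one by sampling, and keep the index $j$ with the largest estimate. Set $o=o_j$, $\mu=\mu_j$ and $\psi=\psi_j$. Then $\mathbb E\psi\ge5r-4$. Since $r\ge\lambda$, (F1) gives $\psi(g)\ge3r$ w.o.p. Finally, let $\sigma=|F(g_0)|$ for a fresh Gaussian $g_0$.

(a) The Lipschitz bound follows from $\mu\le1$ and (1). Lemma 1 with equal scales gives $|f_\mu(x)-f_\mu(y)|^2\le4\|x-y\|$, which yields the square-root bound. The objective defining $\Phi(\mu)$ has a $\mu$-Lipschitz gradient, equal at $o$ to $-\sqrt\mu\,\mathbb EF(g)$. One gradient step would lower it by at least $|\mathbb EF(g)|^2/2$. This quantity is therefore at most one.

(b) Using $z_\mu$ as a candidate minimizer for $\varphi_\nu$ gives $\psi(g)\le|F(g)|^2/(2\rho^2)$. So w.o.p.
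$$\sigma^2\ge6\rho^2r\ge M/\lambda^2\ge n^4\lambda^8 .$$
By (a) and (F1), $\sigma$ is w.o.p. within $\lambda/2$ of the median of $|F(g)|$. The same tail bound gives the other two claims.

(c) Suppose $\psi(g)\ge3r$. Lemma 1 gives
$$\frac2\rho\langle f_\nu(y-o),F(g)\rangle\ge|f_\nu(y-o)|^2+|F(g)|^2+2r>2|f_\nu(y-o)||F(g)| .\qquad∎$$

From now on we condition on the success of this setup.

### 5.2 Sampling With Steering

We first approximate $F$ by a sum of linear maps of Gaussian increments, where each map is known before its increment is drawn.

**Lemma 3.** There are $T=\mathrm{poly}(d)$ and a ppt procedure that computes a matrix $J_i\in\mathbb R^{d\times d}$ from $\xi_1,\dots,\xi_{i-1}\in\mathbb R^d$, with the following property. Let $\xi_1,\dots,\xi_T$ be independent standard Gaussians, and put
$$g=T^{-1/2}\sum_i\xi_i,\qquad N=\sum_iJ_i\xi_i,\qquad Q=\sum_iJ_iJ_i^\top .$$
Then w.o.p. $|F(g)-N|\le\lambda$, $\ |Q|_{op}\le26$ and $\operatorname{tr}Q\le2\sigma^2$.

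*Proof.* Realize $\xi_i=\sqrt T(B_{i/T}-B_{(i-1)/T})$ for a Brownian motion $B$, so that $g=B_1$. For $s<1$, write $\epsilon=\sqrt{1-s}$ and $U_s(x)=\mathbb EF(x+\epsilon g')$. Gaussian integration by parts gives the Jacobian of $U_s$:
$$H(s,x)=\epsilon^{-1}\,\mathbb E\big[(F(x+\epsilon g')-F(x))\,g'^\top\big]. \tag{4}$$
For a unit vector $\theta$, Lemma 2(a) and (F1) give $\mathrm{Var}\langle\theta,F(x+\epsilon g')\rangle\le6\epsilon$. By Cauchy–Schwarz,
$$|H(s,x)|_{op}^2\le6(1-s)^{-1/2}. \tag{5}$$

*The procedure.* Let $s_*=1-1/d$, and let $T$ be a multiple of $d$. At each grid time $s=(i-1)/T<s_*$, estimate $H(s,B_s)$ by sampling in (4). Let $\widehat H$ equal this estimate until the next grid time, and let $\widehat H_s=0$ for $s\ge s_*$. Put $J_i=\widehat H_{(i-1)/T}/\sqrt T$.

The sampled matrices have Frobenius norm at most $\Delta|g'|^2$. Polynomially many samples therefore give error at most $1/(2d)$ w.o.p. By (4) and the Lipschitz bound on $F$, the function $H$ is $\mathrm{poly}(d)$-Lipschitz in $(s,x)$ for $s\le s_*$. Within every step, $B$ moves by at most $\lambda\sqrt{d/T}$ w.o.p. So for a large enough polynomial $T$, w.o.p.
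$$|\widehat H_s-H(s,B_s)|_F\le1/d\quad\text{for all }s<s_*. \tag{6}$$
Together with (5), this gives $|Q|_{op}\le\int_0^1|\widehat H_s|_{op}^2\,ds\le26$.

*The approximation.* Let $N_s=\int_0^s\widehat H\,dB$, so that $N=N_1$. Itô's formula gives $U_s(B_s)=\mathbb EF(g)+\int_0^sH\,dB$. By (6) and (F3), applied to each coordinate, w.o.p.
$$|U_s(B_s)-N_s|\le\sqrt2+1\quad\text{for all }s\le s_*. \tag{7}$$
Also $|B_1-B_{s_*}|\le\lambda$ w.o.p. In that case Lemma 2(a) gives $|F(B_1)-U_{s_*}(B_{s_*})|\le2\sqrt{\lambda+1}$. Hence $|F(g)-N|\le\lambda$.

*The trace.* The vector $U_s(B_s)$ is the conditional expectation of $F(B_1)$ at time $s$. Apply Doob's inequality to the conditional expectations of $(|F(B_1)|-\sigma-\lambda)_+$. By Lemma 2(b), $\sup_s|U_s(B_s)|\le\sigma+\lambda+1$ w.o.p. Then (7) gives $\sup_s|N_s|\le2\sigma$. By Itô's formula,
$$\operatorname{tr}Q=|N|^2-2\int_0^1\langle N_s,\widehat H_s\,dB_s\rangle .$$
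The integral has quadratic variation at most $104\sigma^2$ w.o.p., so by (F3) its absolute value is at most $\sigma\lambda$ w.o.p. Thus $\operatorname{tr}Q\le(\sigma+2\lambda)^2+2\sigma\lambda\le2\sigma^2$. ∎

The key will contain a secret matrix $W\in\mathbb R^{n\times d}$ with independent standard Gaussian entries. For $b\in\{\pm1\}^n$, the procedure $\mathrm{Steer}(W,b)$ runs as follows.

1. Draw a standard Gaussian vector in $\mathbb R^n$ and replace its signs by $b$. Call the result $\eta$. Set $\eta^{(0)}=\eta$ and $V_0=I_n$.
2. For $i=1,\dots,T$:
   - Compute $J_i$ and put $P_i=WJ_i/(2\sigma)$. If $V_{i-1}-P_iP_i^\top\succeq I/4$ fails, reset $P_i$ to zero.
   - Draw $\xi_i\sim\mathcal N\big(P_i^\top V_{i-1}^{-1}\eta^{(i-1)},\ I-P_i^\top V_{i-1}^{-1}P_i\big)$.
   - Set $\eta^{(i)}=\eta^{(i-1)}-P_i\xi_i$ and $V_i=V_{i-1}-P_iP_i^\top$.
3. Output $g=T^{-1/2}\sum_i\xi_i$.

**Lemma 4.** Fix any $W$ and let $b$ be uniform. Then the sequence $(J_i,\xi_i)_i$ has exactly the distribution it has in Lemma 3. Moreover,
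$$\eta=\sum_iP_i\xi_i+V_T^{1/2}\zeta$$
for a standard Gaussian $\zeta$ that is independent of this sequence.

*Proof.* We show by induction that $\eta^{(i)}\sim\mathcal N(0,V_i)$ given $(J_j,\xi_j)_{j\le i}$. This holds for $i=0$ because $b$ is uniform.

In step $i$, computing $J_i$ reveals nothing more about $\eta^{(i-1)}$. Consider independent vectors $\xi\sim\mathcal N(0,I)$ and $\eta'\sim\mathcal N(0,V_i)$. The sum $P_i\xi+\eta'$ has distribution $\mathcal N(0,V_{i-1})$, and the conditional distribution of $\xi$ given this sum is the one used in step 2. So, given the past and $J_i$, the pair $(\xi_i,\eta^{(i)})$ is distributed as $(\xi,\eta')$. Finally, take $\zeta=V_T^{-1/2}\eta^{(T)}$. ∎

For a uniform codeword, the starting point is therefore Gaussian and independent of $W$. The detector reads the word
$$w(y)=\operatorname{sign}\big(Wf_\nu(y-o)\big)\in\{\pm1\}^n,$$
with the convention $\operatorname{sign}(0)=1$.

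**Lemma 5.** Let $W$ be Gaussian, let $b$ be uniform and let $g=\mathrm{Steer}(W,b)$. Let $y$ be any function of $g$ and of randomness independent of this experiment. Then w.o.p., $\|y-{\tt L}(g)\|\le r$ implies $\langle w(y),b\rangle\ge\rho n/12$.

*Proof.* Condition on $(J_i,\xi_i)_i$ and on $y$. By Lemma 4, $W$ and $\zeta$ remain independent and standard Gaussian. We may assume that $\|y-{\tt L}(g)\|\le r$ and that the conclusions of Lemmas 2 and 3 hold. Let $\theta$ be the unit vector in the direction of $f_\nu(y-o)$. Then
$$\langle\theta,N\rangle\ge\rho(\sigma-\lambda)-\lambda\ge\rho\sigma/2,\qquad |N|\le2\sigma .$$

We have $|Q|_F^2\le|Q|_{op}\operatorname{tr}Q\le52\sigma^2$. By (F4), w.o.p. every entry of $WQW^\top-(\operatorname{tr}Q)I$ has absolute value at most $\lambda|Q|_F$. Hence
$$\frac{|WQW^\top-(\operatorname{tr}Q)I|_{op}}{4\sigma^2}\le\frac{2n\lambda}\sigma\le\frac2{n\lambda^3}.$$
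Since $\operatorname{tr}Q/(4\sigma^2)\le1/2$, no $P_i$ is reset. Put $\omega^2=1-\operatorname{tr}Q/(4\sigma^2)\in[\frac12,1]$. Then $|V_T^{1/2}-\omega I|_{op}\le3/(n\lambda^3)$. So w.o.p. $\eta$ is within Euclidean distance $\lambda^{-2}$ of
$$\eta^*=\frac{WN}{2\sigma}+\omega\zeta .$$

The pairs $((W\theta)_j,\eta_j^*)$ are independent centered Gaussian pairs. Their first variance is 1, their second lies in $[\frac12,2]$, and their covariance is at least $\rho/4$. The product of their signs thus has mean at least $\frac2\pi\arcsin\frac{\rho}{4\sqrt2}\ge\rho/9$. By Hoeffding's inequality, $\langle w(y),\operatorname{sign}\eta^*\rangle\ge\rho n/10$ w.o.p.

Finally, w.o.p. at most $2n/\lambda^2$ coordinates satisfy $|\eta^*_j|\le\lambda^{-2}$. On all other coordinates, $\operatorname{sign}\eta^*$ agrees with $\operatorname{sign}\eta=b$. ∎

### 5.3 A Code for Vanishing Correlation

A seed $u\in\mathbb F_2^k$ is encoded as
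$$b=\chi_u\circ e'\circ e'',$$
where the entries of $e'$ and $e''$ are independent signs of mean $\rho$. The second noise vector is used in the proof of Theorem 1.

For a tuple $\tau\in[n]^t$, let $A(\tau)=\sum_{j\in\tau}a_j$, counted with multiplicity. The *parity vector* of $\tau$ is the element of $\mathbb F_2^n$ that marks the indices occurring an odd number of times. The key of the code is generated in three steps.

1. Choose coins for the algorithm of (F5), which determine queries $v_1,\dots,v_q$.
2. Choose independent uniform tuples $\tau_1,\dots,\tau_q$.
3. Choose $A$ uniformly subject to $A(\tau_i)=v_i$ for all $i$. If the parity vectors are linearly dependent, take $A=0$ instead.

On input $w\in\{\pm1\}^n$, the decoder answers query $i$ with $\prod_{j\in\tau_i}w_j$. We call the resulting list $\mathrm{List}(w)$.

**Lemma 6.** The matrix $A$ is within negligible statistical distance of uniform. Let $(u,w)$ be produced by any randomized procedure that sees only the part $A$ of this key. Then w.o.p., $\langle w,\chi_u\rangle\ge\rho^3n/13$ implies $u\in\mathrm{List}(w)$.

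*Proof.* Fix a set of at most $(q+1)t$ indices. Call a tuple *new* if some index outside this set occurs in it exactly once. If a tuple is not new, at least $t/2$ of its entries lie in the set or repeat an earlier entry. Each entry of a uniform tuple does so with conditional probability at most $n^{-1/2}$. A uniform tuple is therefore new except with probability
$$p_0:=2^tn^{-t/4}\le2^t\lambda^{-6t}.$$
In particular, the $q$ parity vectors are linearly independent w.o.p.

Put $Z_A(v)=2^k\,\mathbb P_\tau[A(\tau)=v]$. Fix the queries and a choice of the $\tau_i$ with independent parity vectors. Except with probability $2p_0$, two more uniform tuples $\tau,\tau'$ keep the parity vectors independent. In that case $A(\tau)$ and $A(\tau')$ are independent and uniform. Expanding the square gives, for each $v$,
$$\mathbb E_A(Z_A(v)-1)^2\le2p_0\,4^k\le\lambda^{-3t}. \tag{8}$$
So w.o.p. $Z_A(v_i)\le1+\lambda^{-t}$ for all $i$.

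Now consider a second experiment. Choose $A$ uniformly, choose the coins independently, and choose each $\tau_i$ uniformly subject to $A(\tau_i)=v_i$. If no such tuple exists, use a fixed one. For an outcome with independent parity vectors that satisfies all constraints, the ratio of its original probability to its new probability is
$$\frac{n^{-tq}\,2^{-(n-q)k}}{2^{-nk}\prod_i\big(n^t2^{-k}Z_A(v_i)\big)^{-1}}=\prod_iZ_A(v_i).$$
In the original experiment, this ratio is w.o.p. at most $(1+\lambda^{-t})^q$. The two experiments are thus statistically indistinguishable, which proves the first claim.

In the second experiment, fix $A,u,w$. Given the queries, the answers are independent, with mean $h(v)=\mathbb E[\prod_{j\in\tau}w_j\mid A(\tau)=v]$ whenever $Z_A(v)>0$. If $\langle w,\chi_u\rangle\ge\rho^3n/13$, then
$$\mathbb E_v\big[Z_A(v)h(v)(-1)^{\langle v,u\rangle}\big]=\Big(\frac{\langle w,\chi_u\rangle}n\Big)^t\ge\lambda^{-3}13^{-t}\ge\lambda^{-6.8}.$$
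The bound (8) also holds for uniform $A$. By Markov's inequality, $\mathbb E_v|Z_A(v)-1|\le\lambda^{-t}$ w.o.p. Dropping the factor $Z_A(v)$ therefore leaves at least $\lambda^{-7}$, and (F5) applies. ∎

### 5.4 Security Against Removal

The full scheme is as follows.

1. *Setup.* The key consists of $o,\mu,\sigma$, the matrix $W$, the key of the code and a PRF key.
2. *Sampling.* Choose a uniform seed $u$. Encode it as $b$ and output $\mathrm{Steer}(W,b)$. All coins for the encoding and the steering are taken from the PRF at $u$. The published object is then a function $X(u)$ of the seed and the key.
3. *Detection.* Accept $y$ exactly when $y-X(u)\in K$ for some $u\in\mathrm{List}(w(y))$.

**Theorem 1.** Assume LPN$[t]$, (1) and Condition 1. There is a constant $c_0\in(0,1]$, depending only on $\gamma$ and the exponent in (1), for which the following holds. For every efficiently decidable
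$$K\subseteq\{x:\|x\|\le c_0M/t\},$$
the scheme runs in polynomial time and is ideal for $K$. Its false alarm is at most
$$2^k\sup_x\mathbb P[X\in x+K]\ \le\ 2^ke^{-M^2/13}.$$

*Proof.* Choose $c_0$ so that $c_0M/t\le r$. For every $y$ we have $\mathbb E\|X-y\|\ge M/2$, while $r\le M/10$. By (F1),
$$\mathbb P[\|X-y\|\le r]\le e^{-M^2/13}. \tag{9}$$
A union bound over seeds gives the false alarm.

For security, fix a ppt adversary and consider three games.

- $\mathcal G_1$ is the real game with the PRF replaced by a random function.
- $\mathcal G_2$ is $\mathcal G_1$ with detection queries answered by lookup among the published objects.
- $\mathcal G_3$ is $\mathcal G_2$ with a fresh uniform $b$ and fresh steering coins for each sampling query.

The real game is indistinguishable from $\mathcal G_1$. By Lemma 4, $\mathcal G_3$ is exactly the ideal game.

Since $2^k$ is superpolynomial, the issued seeds are distinct w.o.p. We may therefore treat their coins in $\mathcal G_2$ as fresh. That game uses only the part $A$ of the code's key. By Lemma 6, LPN$[t]$ and a hybrid argument over the codewords, $\mathcal G_2$ and $\mathcal G_3$ are indistinguishable. This remains true for an observer who also sees $o,\mu,\sigma,W$ and all the codewords.

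The games $\mathcal G_1$ and $\mathcal G_2$ coincide until the detector and the lookup disagree on a query. We show that in $\mathcal G_2$ each kind of disagreement has negligible probability.

*The detector accepts and the lookup rejects.* Then $y-X(u)\in K$ for some $u\in\mathrm{List}(w(y))$ that has not been issued. The random function at $u$ is independent of the key and of the game so far. If $b$ were uniform, $X(u)$ would be distributed as $X$, by Lemma 4. So for each fixed $b$, (9) bounds the probability of $y-X(u)\in K$ by $2^ne^{-M^2/13}$. This is negligible because $M\ge n$. There are only polynomially many queries and list entries.

*The lookup accepts and the detector rejects.* Then some issued seed $u$ satisfies $y-X(u)\in K$ but is missing from $\mathrm{List}(w(y))$. By a union bound, it suffices to consider one fixed sampling query and one fixed detection query. Write $w=w(y)$, $e=e'\circ e''$ and $b=\chi_u\circ e$.

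We first claim that w.o.p.
$$y-X(u)\in K\quad\Longrightarrow\quad\langle w,b\rangle\ge\rho n/12. \tag{10}$$
In $\mathcal G_3$, Lemma 4 shows that the other published objects are independent of $W$ and of this run of Steer. The lookup answers depend only on published objects and queries. So Lemma 5 gives the corresponding implication in $\mathcal G_3$. The observer described above can test it efficiently, so it also holds w.o.p. in $\mathcal G_2$.

Next we show that the adversary cannot concentrate this correlation on the noise $e$. Consider
$$D=\sum_jw_jb_je''_j .$$
Given $(A,\chi_u\circ e')$, a reduction can choose $e''$, simulate $\mathcal G_2$ and compute both $D$ and $\langle w,b\rangle$. If $\chi_u\circ e'$ is replaced by a uniform word, then $(w,b)$ is independent of $e''$. Hoeffding's inequality then gives, w.o.p.,
$$|D-\rho\langle w,b\rangle|\le\lambda\sqrt n. \tag{11}$$
By LPN$[t]$, (11) also holds w.o.p. in $\mathcal G_2$.

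On the other hand, $\mathcal G_2$ depends on $e'$ and $e''$ only through $e$. Given $u$, $e$ and the rest of the game, the signs $e''_j$ are independent with means $\beta(1+e_j)$, where $\beta=\rho/(1+\rho^2)$. Since $b\circ e=\chi_u$, Hoeffding's inequality gives, w.o.p.,
$$\big|D-\beta(\langle w,b\rangle+\langle w,\chi_u\rangle)\big|\le\lambda\sqrt n. \tag{12}$$
Combining (11) and (12),
$$\big|\langle w,\chi_u\rangle-\rho^2\langle w,b\rangle\big|\le4\lambda\sqrt n/\rho=o(\rho^3n).$$
With (10), we conclude that w.o.p. $y-X(u)\in K$ implies $\langle w,\chi_u\rangle\ge\rho^3n/13$. Since $\mathcal G_2$ sees only $A$, Lemma 6 then gives $u\in\mathrm{List}(w)$ w.o.p. ∎

## 6 Performance Analysis

### 6.1 Radius and Assumption

By Proposition 1, the radius in Theorem 1 is optimal up to a factor $O(t)$. Adding noise only makes LPN harder, so we obtain the following tradeoff.

| Hardness assumed | Loss against the optimum |
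|---|---|
| Constant-noise LPN in dimension $k$, against time $2^{O(\sqrt k)}$ | $O(\log d)$ |
| Constant-noise LPN, against time $2^{O(k^{1/(1+\varepsilon)})}$, for $0<\varepsilon<1$ | $O(\log^\varepsilon d)$ |
| LPN$[t]$ for an arbitrarily slowly growing $t$ | $O(t)$ |

The first row is the assumption used in [1, 11]. The last row is a less studied regime, with dimension only slightly above $\log\lambda$ and noise rate close to $1/2$. The best attack we know there is that of Blum, Kalai and Wasserman [15]. With $a$ rounds it costs about $\lambda^{t/a}+\lambda^{\Omega(2^a/t)}$, which is $\lambda^{\Omega(t/\log t)}$ for every $a$.

### 6.2 Every Norm on the Latent Space

Some norms, such as $\ell_\infty$, violate Condition 1 even for the identity generator. In the latent model we can pass to a smaller norm that meets it.

**Theorem 2.** Let ${\tt L}$ be the identity and let $\|\cdot\|$ be any efficiently computable norm satisfying (1). Let $\alpha=\exp(-d^\delta)$ for a constant $0<\delta<1$, and let $R$ be given with $\mathbb P[\|g\|\le R]=\alpha$.

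(a) Under LPN$[t]$, some scheme is ideal for a ball of radius $\Omega(R/t)$ and has false alarm at most $\sqrt\alpha$.

(b) Every undetectable scheme with false alarm at most $\alpha^7$ is removed with probability $1-o(1)$ by a ppt attacker with distortion $2R$.

*Proof.* Part (b) is Proposition 2. For (a), note first that $1/\Delta\le R\le2\sqrt d$. This follows from (1), since $\Gamma(\mathbb B)<\alpha<\frac12\le\Gamma(2\sqrt d\,\mathbb B)$.

Let $K_0$ be the ball of radius $R/5$, and put $\kappa=d^{\delta/4}$. We claim that
$$\Gamma(K_0+\kappa\mathbb B)<1/2. \tag{13}$$
Suppose not. The vector $(g+g')/\sqrt2$ is standard Gaussian. Conditioning on $g\in K_0+\kappa\mathbb B$ and using (F2), we get for every $C\ge5$
$$\Gamma(CK_0)\ \ge\ \tfrac12\min_{|z|\le\kappa}\Gamma\big((\sqrt2C-1)K_0-z\big)\ \ge\ \tfrac12e^{-\kappa^2/2}\,\Gamma(1.2\,CK_0).$$
Start at $C=5$ and iterate. After $O(\log d)$ steps the ball on the right contains $2\sqrt d\,\mathbb B$. Hence $\alpha=\Gamma(5K_0)\ge\exp(-O(d^{\delta/2}\log d))$, a contradiction.

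Define the efficiently computable norm
$$\|x\|'=\min_z\Big(\frac{5\kappa}R\|x-z\|+|z|\Big).$$
It satisfies $\min(1,5\kappa/(R\Delta))\,|x|\le\|x\|'\le|x|$. So it obeys (1), and the identity is 1-Lipschitz for it.

If $\|x\|'\le\kappa$, then $x\in K_0+\kappa\mathbb B$. By (13), $M':=\mathbb E\|g-g'\|'\ge\kappa/2$, so Condition 1 holds for $\|\cdot\|'$. Since $\|x\|'\le(5\kappa/R)\|x\|$, the ball
$$K=\{x:\|x\|\le c_0R/(10t)\}$$
lies in $\{x:\|x\|'\le c_0M'/t\}$. Theorem 1 gives a scheme that is ideal for $K$. By (F2), its false alarm is at most $2^k\Gamma(K)\le2^k\alpha$. This is at most $\sqrt\alpha$, because $k=O(\log^2d)$. ∎

### 6.3 Overhead

The sampler and the detector each make polynomially many forward evaluations of ${\tt L}$ and solve polynomially many convex programs. The polynomials are large. The key size and running time do not depend on how many objects have been published.

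## 7 Discussion

### 7.1 The Generator

Some restriction on the generator is needed to reach a radius close to $M$. Suppose that its outputs fall into polynomially many tight clusters. A fresh unwatermarked output then lands in the target's cluster with noticeable probability, whatever undetectable watermark is used. Condition 1 rules this out, but we do not claim that it is the weakest sufficient condition.

Our detector needs the prompt, both to choose the center $o$ and to regenerate $X(u)$. Polynomially many prompts can be handled by giving each an independent key and trying all of them. We do not handle arbitrary unknown prompts.

### 7.2 Remaining Questions

The seed must have $\omega(\log d)$ bits, and in our code this forces $t\to\infty$. Whether a constant loss is possible in every norm remains open. Our adversary also lacks the detection key. Robustness against key holders is known for Hamming and edit errors under the permuted codes conjecture [16], and it would be interesting to obtain it for general output norms.

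## 8 Related Works

### 8.1 Watermarking and Removal

The closest works are [3] and [5]. From [3] we take the principle that pseudorandom outputs hide a secret transformation, here the projection $W$. Recovering a seed, regenerating the object and checking the distance is an adaptation of the Fujisaki–Okamoto transform [17]. It was applied to pseudorandom codes in [11] and to Gaussian latents in [5]. Those results concern Hamming distance and latent angles.

Yossef, Patashnik and Zamir [18] watermark black-box generators through a semantic embedding, by selecting among independent outputs. They preserve the marginal distribution of an output. Selection among $m$ candidates bounds the true positive rate by $m$ times the false positive rate. We control the starting point and assume Condition 1, and both of our error rates are negligible.

Zhang et al. [19] remove watermarks by long quality-preserving random walks. Such walks need not stay close to the original object, so their result is consistent with ours.

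### 8.2 Techniques

Planting sparse parity checks in an LPN matrix of small dimension goes back to [20, 1]. Resampling the checks after fixing the matrix, as in Lemma 6, follows [11]. Canetti and Karchmer [21] earlier combined Goldreich–Levin queries with LPN, in the setting of covert learning. Reading the signs of a random projection is Charikar's hash [22]. Steer is a Gaussian bridge with adapted coefficients, similar in spirit to the feedback scheme of Schalkwijk and Kailath [23].

Naor's average John theorem [24] embeds the square root of the distance of any $d$-dimensional normed space into Hilbert space with quadratic average distortion $O(\sqrt{\log d})$, and this bound is optimal. Centering a nonlinear feature map on the data appears in related work on near neighbor search [25, 26]. These results motivated Section 5.1. They suggest a loss of $\log d$ when the features of an object and of its perturbation must stay close. Lemma 1 asks only for a weak correlation between features at two scales, and our code can decode from that correlation. This is why the loss in Theorem 1 can be smaller.

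## 9 Conclusion

For well-spread Lipschitz generators, and assuming LPN$[t]$, an undetectable stateless watermark can resist adaptive removal in any efficiently computable output norm. Its radius is within a factor $O(t)$ of the distortion caused by generating a new object. In the latent model, the spread condition can be dropped, and Gaussian noise conditioned on a norm ball is a nearly optimal attack.

## References

[1] M. Christ and S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.

[2] S. Gunn, X. Zhao and D. Song. An undetectable watermark for generative image models. ICLR 2025.

[3] D. Z. Lee, H. Fang, H. Wang and E.-C. Chang. Removal attack and defense on AI-generated content latent-based watermarking. CCS 2025.

[4] D. Z. Lee and E.-C. Chang. Provably secure diffusion watermarking against removal adversaries with batched detector access. arXiv:2610.39189, 2026.

[5] D. Z. Lee and E.-C. Chang. Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access. arXiv:2612.01318, 2026.

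[6] O. Goldreich. A note on computational indistinguishability. Information Processing Letters, 1990.

[7] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[8] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[11] O. Alrabiah, P. Ananth, M. Christ, Y. Dodis and S. Gunn. Ideal pseudorandom codes. STOC 2025.

[12] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.

[13] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France, 1965.

[14] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.

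[15] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. Journal of the ACM, 2003.

[16] M. Christ, N. Golowich, S. Gunn, A. Moitra and D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918, 2025.

[17] E. Fujisaki and T. Okamoto. Secure integration of asymmetric and symmetric encryption schemes. CRYPTO 1999.

[18] A. Yossef, O. Patashnik and O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208, 2026.

[19] H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese and B. Barak. Watermarks in the sand. ICML 2024.

[20] Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO 2016.

[21] R. Canetti and A. Karchmer. Covert learning: how to learn with an untrusted intermediary. TCC 2021.

[22] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.

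[23] J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. IEEE Transactions on Information Theory, 1966.

[24] A. Naor. An average John theorem. Geometry & Topology, 2021.

[25] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. FOCS 2018.

[26] D. Kush, A. Nikolov and H. Tang. Near neighbor search via efficient average distortion embeddings. SoCG 2021.
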